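\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\In}{\mathcal I_n}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Minimax Rates and Limits of the Oracle Property in Mixed-Effect Panel Data Models with Additive Cellwise Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Robust sparse estimators for panel data are often tested by adding noise to a fraction of the covariates. We determine what any estimator can achieve when each cell is shifted, independently and with probability at most $\epsilon$, by noise whose law is unknown and may differ between variables. The number $n$ of subjects grows, the dimensions and $\epsilon$ are fixed, and the parameters are bounded. Over all covariate laws with bounded fourth moment and well-conditioned covariance, and for sufficiently small $\epsilon$, the minimax rate for the fixed effects is $\epsilon/\log n$. This is also the order of the smallest coefficient that can be selected reliably. For Gaussian covariates with the same covariance in every period, $\epsilon\le1/3$, and nonzero coefficients bounded away from zero, we find the local minimax rate of every linear contrast. One closed-form estimator attains all these rates. Root-$n$ estimation of all relevant coefficients is possible exactly when a rank condition holds, and irrelevant covariates count towards the rank. Hence there are designs in which the rate $n^{-1/2}$ is attainable, although an oracle that fits only the relevant covariates cannot improve on $1/\log n$.
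\end{abstract}

\end{frontmatter}

\section{Introduction}

Longitudinal studies record many covariates on each subject, and some of the records are wrong. A useful method should select the relevant covariates and estimate their effects despite these errors. For linear mixed-effect panel models, Goswami and Mondal \cite{GM} combine the density power divergence (DPD) \cite{BHHJ}, the least squares approximation (LSA) \cite{WL} and the Adaptive LASSO \cite{Zou}. Their main theorem states the oracle properties \cite{FL}, namely selection consistency and $\sqrt n$-asymptotic normality, for uncontaminated data. They examine robustness by simulation, adding independent noise to $5$--$15\%$ of the responses or of the covariates. We ask how much of their theorem can be extended to contamination of this additive kind, by any method.

Known results do not answer this question. Under Huber contamination, the minimax error in regression does not fall below order $\epsilon$ \cite{Gao}. With clean Gaussian covariates and response outliers that may depend on them, Diakonikolas et al.\ \cite{DGKPX} obtain the rate $\epsilon/\sqrt{\log n}$ for fixed $\epsilon$ and dimension. Additive covariate outliers lead instead to an errors-in-variables model with an unknown error law. Without further information, that model is not identified for Gaussian covariates \cite{Rei,KL}. Consistent estimators use non-normal or asymmetric covariates \cite{BR,NBP}, or instruments \cite{Wald,GH}. Our further information is that the error is usually zero, an assumption also used in deconvolution \cite{AH}. The closest sharp result is univariate: the variance of a Gaussian sample with a fraction $\epsilon$ of shifted observations has minimax rate $\epsilon/\log n$ \cite{CCNT,KG}.

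This paper gives matching upper and lower bounds for the regression problem. Throughout, the shifts are independent across cells, the parameters are bounded, and the dimensions and $\epsilon$ are fixed. Theorem~\ref{th1} shows that the minimax rate is $\epsilon/\log n$ over all covariate laws with bounded fourth moment and well-conditioned covariance, if $\epsilon$ is small enough. Its upper bound assumes neither normality nor non-normality, and it needs no instrument. Theorem~\ref{th2} treats Gaussian covariates with the same covariance in each period, $\epsilon\le 1/3$, and nonzero coefficients bounded away from zero. It gives the rate of each contrast at each design. In that setting, Theorem~\ref{th3} gives a necessary and sufficient condition for the oracle properties to be attainable. Corollary~\ref{cor} shows that discarding the irrelevant covariates can worsen the rate from $n^{-1/2}$ to $1/\log n$.

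Several tools are borrowed. Estimating a Gaussian variance at a high frequency, and hiding it by matching low frequencies, come from \cite{CJ,JR,CCNT,KG}. Excluded regressors, group means and other periods are classical instruments \cite{Wald,GH}. Taking finite differences of log characteristic functions is the standard route to the Darmois--Skitovich theorem \cite{KLR}. The main new ingredient is Lemma~\ref{lem1}, a stability bound that is uniform over the covariate law. To our knowledge, the design-by-design lower bound is also new. It shows that, for Gaussian covariates, the classical instruments are the only source of rates faster than $1/\log n$.

Section~\ref{sec2} describes the model. Section~\ref{sec3} gives conditions under which the DPD estimator is inconsistent, and Section~\ref{sec4} constructs two other estimators. Section~\ref{sec5} states the main results. Section~\ref{sec6} applies them to three designs, including that of \cite{GM}, and Section~\ref{sec7} concludes.

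\section{Model Description}\label{sec2}

Independent and identically distributed subjects $i=1,\dots,n$ are observed in periods $t=1,\dots,m$. We see $(y_{it},w_{it},z_{it})$, where
\begin{equation}\label{model}
y_{it}=\beta_0+x_{it}^\top\beta+z_{it}^\top\alpha_i+u_{it}+\xi_{it0},\qquad
w_{itj}=x_{itj}+\xi_{itj}\quad(1\le j\le k).
\end{equation}
Here $\beta_0$ is an unknown intercept, $\beta\in\R^k$, $\alpha_i\sim N(0,\Sigma_\alpha)$ and $u_{it}\sim N(0,\sigma_u^2)$. The arrays $x_i=(x_{it})_t$ and $z_i=(z_{it})_t$, the effect $\alpha_i$, and all $u_{it}$ and $\xi_{itj}$ are mutually independent. The shift $\xi_{itj}$ has an unknown law $P_j$, subject only to
\begin{equation}\label{atom}
P_j(\{0\})\ge1-\epsilon\qquad(0\le j\le k),
\end{equation}
where $0<\epsilon\le1/3$. The characteristic function of $P_j$ therefore has modulus in $[1-2\epsilon,1]$, and $-\log(1-2\epsilon)\le4\epsilon$. The description in \cite{GM} does not say whether single cells or whole rows are perturbed. We take the cellwise reading, in the sense of \cite{AVYZ}.

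Let $S=\{j\ge1:\beta_j\ne0\}$, $r=|S|$ and
\[
\rho_n=\epsilon/\log n .
\]
For $M\ge1$ we use the following regularity conditions.
\begin{itemize}
\item[R1)] $|\beta_0|\le M$, $\|\beta\|\le M$, $1/M\le\sigma_u^2\le M$, and $E(z_{it}^\top\Sigma_\alpha z_{it})\le M$ for all $t$.
\item[R2)] $E\|x_{i1}\|^4\le M$ and $\Cov(x_{i1})\succeq I/M$.
\item[R3)] $x_i$ is Gaussian, and its $mk\times mk$ covariance matrix has eigenvalues in $[1/M,M]$. The matrix $\Sigma=\Cov(x_{it})$ does not depend on $t$, and $\mu_t=Ex_{it}$ has norm at most $M$.
\item[R4)] $S\neq\emptyset$ and $\min_{j\in S}|\beta_j|\ge1/M$.
\end{itemize}
Let $\mathcal D(M,\epsilon)$ be the class of models \eqref{model}--\eqref{atom} that satisfy R1) and R2). Let $\mathcal G(M,\epsilon)$ be the class that satisfies R1), R3) and R4). Estimators may use $M$ and $\epsilon$. Unless stated otherwise, the positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $(M,k,m)$. The meaning of ``large $n$'' may also depend on $\epsilon$.

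\section{Minimum Density Power Divergence Estimator}\label{sec3}

Fix $\gamma>0$. For trial values $(b_0,b,\Sigma_\alpha',\sigma'^2)$, put
\[
d_i=y_i-b_0\mathbf 1-w_ib,\quad \Omega_i=z_i\Sigma'_\alpha z_i^\top+\sigma'^2I_m,\quad
\omega_i=|\Omega_i|^{-\gamma/2}e^{-\gamma d_i^\top\Omega_i^{-1}d_i/2}.
\]
The minimum DPD estimator $\tilde\theta$, computed from the observed data, satisfies
\begin{equation}\label{dpd}
\sum_i\omega_i\mathbf 1^\top\Omega_i^{-1}d_i=0,\qquad \sum_i\omega_iw_i^\top\Omega_i^{-1}d_i=0 .
\end{equation}

\begin{proposition}[Inconsistency of the DPD estimator]\label{prop}
Take a model in $\mathcal G(M,\epsilon)$ with $\mu_1=\dots=\mu_m$ and no response outliers, in which $P_j(\{0\})<1$ for some $j\in S$. Let $K$ be a compact set of values of $(b_0,\Sigma'_\alpha,\sigma'^2)$ with $\sigma'^2>0$. There is $c_*>0$, depending on the model, $\gamma$ and $K$, such that with probability tending to one, no solution of \eqref{dpd} has $(b_0,\Sigma'_\alpha,\sigma'^2)\in K$ and $\|b-\beta\|\le c_*$.
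\end{proposition}

The LSA step does not repair this. The penalized objective of \cite{GM}, with the $k$ slopes penalized, is at most $k\lambda$ at $\tilde\theta$. If $\lambda\to0$ and the normalized Hessian has eigenvalues bounded away from zero, its minimizer is therefore $\tilde\theta+o_p(1)$. The theorem of \cite{GM} is not contradicted, since it assumes clean data.

\section{Variable Selection with Characteristic Functions}\label{sec4}

\subsection{General covariates}

Let $\mathcal C$ be the set of pairs $(b,\Lambda)$ with $\|b\|\le M$ and
\begin{equation}\label{cand}
\Lambda(s,s_0)=|\psi(s+s_0b)|\prod_{j=0}^kp_j(s_j),\qquad s\in\R^k,\ |s_0|\le1 .
\end{equation}
Here $\psi$ is the characteristic function of a law satisfying R2). The $p_j$ are continuous, with $e^{-M}/3\le p_0\le1$ and $1-2\epsilon\le p_j\le1$ for $j\ge1$. On $\mathcal K_n=\{\|s\|\le\log n,\ |s_0|\le1\}$ define
\[
\hat\Phi(s,s_0)=\frac1n\sum_{i=1}^n\exp\Big\{\ii(s^\top w_{i1}+s_0y_{i1})-\frac{\|w_{i1}\|_1+|y_{i1}|}{n}\Big\}.
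\]
The damping term gives uniform convergence with no tail condition on the outliers. Regard $\mathcal C$ as a subset of the separable space $\R^k\times C(\mathcal K_n)$, and fix a dense sequence in it. The estimator $\beta^\dagger$ is the vector $b$ of the first pair in this sequence with
\begin{equation}\label{fit}
\sup_{\mathcal K_n}\big||\hat\Phi|-\Lambda\big|\le n^{-1/3}.
\end{equation}
If there is no such pair, $\beta^\dagger=0$. This estimator serves to establish the rate and is not meant for computation.

\subsection{Gaussian covariates}

Under R3), let $V$ be the matrix with $r$ rows whose columns are
\begin{equation}\label{V}
\Cov(x_{itS},x_{it'l})\quad(t'\ne t\ \text{ or }\ l\notin S),\qquad (\mu_t-\mu_1)_S\quad(1\le t\le m).
\end{equation}
It is determined by $S$, the means, and the covariances of distinct covariate cells. Put
\[
\In=nVV^\top+\rho_n^{-2}I_r .
\]

Index the cells by $p=(t,j)$ with $0\le j\le k$, and write $w_{it0}=y_{it}$. Let $G_i$ be the Gaussian vector with entries $G_{it0}=\beta_0+x_{it}^\top\beta+u_{it}$ and $G_{itj}=x_{itj}$ for $j\ge1$. Let $\Gamma=\Cov(G_i)$ and $\Delta_{tj}=E(G_{itj}-G_{i1j})$. The entries of $V$ are entries of $\Gamma$ and $\Delta$. So are those of $g=V^\top\beta_S$, which equal $\Gamma_{(t,0),(t',l)}$ and $\Delta_{t0}$. With $\hat\varphi_p(s)=n^{-1}\sum_ie^{\ii sw_{ip}}$ and $T^2=(\log n)/(2M)$, set
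\begin{gather*}
\hat\Gamma_{pq}=\log\frac{|\hat\varphi_p(1)|\,|\hat\varphi_q(1)|}{|n^{-1}\sum_ie^{\ii(w_{ip}+w_{iq})}|}\quad(p\ne q),\qquad
\hat\Gamma_{pp}=-\frac{2\log|\hat\varphi_p(T)|}{T^2},\\
\hat\Delta_{tj}=M^2\operatorname{Arg}\big\{\hat\varphi_{(t,j)}(M^{-2})/\hat\varphi_{(1,j)}(M^{-2})\big\}.
\end{gather*}
Entries of $\hat\Gamma$ that involve only response cells are not used. The cells of period $1$ give estimates $\hat\Sigma$ of $\Sigma$ and $\widehat{\Sigma\beta}$ of $\Sigma\beta=\Cov(x_{i1},G_{i10})$. Put
\[
\bar\beta=\hat\Sigma^{-1}\widehat{\Sigma\beta},\qquad \hat S=\{j:|\bar\beta_j|>1/(2M)\}.
\]
Form $\hat V$ and $\hat g$ from $\hat\Gamma$, $\hat\Delta$ and $\hat S$. The final estimator vanishes outside $\hat S$ and has
\begin{equation}\label{est}
\hat\beta_{\hat S}=\arg\min_b\big\{n\|\hat V^\top b-\hat g\|^2+\rho_n^{-2}\|b-\bar\beta_{\hat S}\|^2\big\}.
\end{equation}
If a required quantity is undefined, we set $\hat\beta=0$ and $\hat S=\emptyset$.

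\section{Asymptotic Properties}\label{sec5}

The first lemma shows that the function \eqref{cand} determines $b$ in a stable way.

\begin{lemma}[Stability]\label{lem1}
There is $\epsilon_0=\epsilon_0(M,k)>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $0<\eta\le\eta_0(M,k,\epsilon)$. If $(\beta,\Lambda),(b,\Lambda')\in\mathcal C$ and $|\Lambda-\Lambda'|\le\eta$ on $\{\|s\|\le\log(1/\eta),\ |s_0|\le1\}$, then
\[
\|b-\beta\|\le C\epsilon/\log(1/\eta).
\]
\end{lemma}

The second lemma shows that outliers can conceal a change in the covariate variances, and with it a change in the slopes. Write $\Sigma_{t't}=\Cov(x_{it'},x_{it})$.

\begin{lemma}[Indistinguishable models]\label{lem2}
There is $c_0=c_0(M,k,m)>0$ such that the following holds for large $n$. Take a model satisfying R1) and R3), with $P_j(\{0\})\ge1-\epsilon+\epsilon'$ for all $j\ge1$ and some $0<\epsilon'\le\epsilon$. Let $h\in\R^k$ and a diagonal matrix $D$ satisfy $\|h\|,\|D\|\le c_0\epsilon'/\log n$. Suppose that each of
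\begin{equation}\label{small}
\|\Sigma h-D(\beta+h)\|,\qquad \|\Sigma_{t't}h\|\ \ (t'\ne t),\qquad |(\mu_t-\mu_1)^\top h|
\end{equation}
is at most $c_0/\sqrt n$. Then there are laws $N_j^0,N_j^1$ $(1\le j\le k)$, each with mass at least $1-\epsilon'$ at zero, for which the laws of the sample under the following two models are within $1/4$ in total variation.
\begin{itemize}
\item Model 0 replaces $P_j$ by $P_j*N_j^0$.
\item Model 1 replaces $P_j$ by $P_j*N_j^1$, and $(\beta_0,\beta,\Sigma,\sigma_u^2)$ by
\[
\big(\beta_0-\mu_1^\top h,\ \ \beta+h,\ \ \Sigma-D,\ \ \sigma_u^2+\beta^\top\Sigma\beta-(\beta+h)^\top(\Sigma-D)(\beta+h)\big).
\]
\end{itemize}
All other parameters are unchanged, and both models satisfy \eqref{atom}.
\end{lemma}

Together, the lemmas give the minimax rate when the covariate law is unknown.

\begin{theorem}[Minimax rate for general covariates]\label{th1}
Let $k\ge2$, $M\ge2(k+1)^2$ and $0<\epsilon\le\epsilon_0(M,k)$.
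\begin{enumerate}
\item[a)] \textbf{Upper bound.} Uniformly over $\mathcal D(M,\epsilon)$,
\[
P(\|\beta^\dagger-\beta\|\le C\rho_n)\to1 .
\]
On this event, thresholding $\beta^\dagger$ at $C\rho_n$ recovers $S$ if $\min_{j\in S}|\beta_j|>2C\rho_n$.
\item[b)] \textbf{Lower bound.} For large $n$, there are two models in $\mathcal D(M,\epsilon)$ with $\min_{j\in S}|\beta_j|\ge c\rho_n$ and the following property. Every estimator of $\beta$ has error at least $c\rho_n$ with probability at least $1/3$ under one of them. Every estimator of $S$ is wrong with probability at least $1/3$ under one of them. Each model has Gaussian covariates, no response outliers, and $P_1=\dots=P_k$.
\end{enumerate}
\end{theorem}

Gaussian covariates are thus least favourable. Within that case, $\In$ plays the role of an information matrix.

\begin{theorem}[Local minimax rate for Gaussian covariates]\label{th2}
Let $0<\epsilon\le1/3$.
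\begin{enumerate}
\item[a)] \textbf{Upper bound.} Uniformly over $\mathcal G(M,\epsilon)$, we have $P(\hat S=S)\to1$ and
\[
\sup_{a\ne0}\frac{|a^\top(\hat\beta_S-\beta_S)|}{(a^\top\In^{-1}a)^{1/2}}=O_p(1).
\]
\item[b)] \textbf{Lower bound.} Let $n$ be large. For any model in $\mathcal G(M,\epsilon)$ and any $a\in\R^r\setminus\{0\}$, there are two models in $\mathcal G(2M,\epsilon)$, with the same $S$ and $V$ as the given one and slopes within $\rho_n$ of its slope, that have the following property. Every estimator of $a^\top\beta_S$ has error at least $c\,(a^\top\In^{-1}a)^{1/2}$ with probability at least $1/3$ under one of them.
\end{enumerate}
\end{theorem}

The constants do not depend on $V$, so the theorem covers instruments of any strength. For a fixed design, the rate is $n^{-1/2}$ if $a$ lies in the column space of $V$, and $\epsilon/\log n$ otherwise. Oracle properties, however, are statements about a fixed model, which a minimax bound does not rule out. The next theorem treats them directly.

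\begin{theorem}[Attainability of the oracle properties]\label{th3}
Let $0<\epsilon\le1/3$ and fix a model in $\mathcal G(M,\epsilon)$.
\begin{enumerate}
\item[a)] \textbf{Full rank.} If $V$ has rank $r$, then $P(\hat S=S)\to1$, and $\sqrt n(\hat\beta_S-\beta_S)$ converges in distribution to a centred normal vector.
\item[b)] \textbf{Deficient rank.} Let $a$ lie outside the column space of $V$. For any estimators $\hat L_n$ and any positive $\pi_n=o(1/\log n)$, there is a model in $\mathcal G(2M,\epsilon)$, with the same $S$ and $V$ and not depending on $n$, under which $\hat L_n-a^\top\beta_S$ is not $O_p(\pi_n)$.
\end{enumerate}
\end{theorem}

The usual oracle knows $S$ and fits the relevant covariates alone. Let $V_0$ be obtained from $V$ by deleting the columns of \eqref{V} with $l\notin S$.

\begin{corollary}[Cost of discarding irrelevant covariates]\label{cor}
For estimators that depend only on $S$ and $(y_{it},w_{itS},z_{it})_{i,t}$, Theorem~\ref{th2}(b) holds with $nV_0V_0^\top+\rho_n^{-2}I_r$ in place of $\In$. For such estimators, Theorem~\ref{th3}(b) holds for every $a$ outside the column space of $V_0$.
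\end{corollary}

All proofs are given in the Appendix.

\section{Illustrative Designs}\label{sec6}

The following examples are analytical; no simulation is involved.

\subsection{The simulation design of Goswami and Mondal}

The design in \cite{GM} has $k=15$, $S=\{1,\dots,9\}$ and $m\ge10$. Its covariates are Gaussian, and we take them to be independent across periods. The only irrelevant covariate correlated with the relevant ones is the tenth, which contributes the column $0.3e_7+0.2e_8$ to $V$. Up to a constant vector,
\begin{gather*}
(\mu_t)_S=t\,v_*+\sin(t/2)\,e_7+\cos(t/3)\,e_8,\\
v_*=(0.1,\ 0.08,\ 0.05,\ 0.055,\ 0.039,\ 0.035,\ 0,\ 0,\ 0.1)^\top .
\end{gather*}
The sequences $1,t,\sin(t/2),\cos(t/3)$ are linearly independent solutions of one linear recurrence of order six. They are therefore independent on $\{1,\dots,m\}$, and the column space of $V$ is spanned by $v_*,e_7,e_8$.

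Consider this design in model \eqref{model}, where the intercept and the separate laws $P_j$ are unknown. Exactly two of the nine relevant coefficients, $\beta_7$ and $\beta_8$, have local minimax rate $n^{-1/2}$. The other seven have rate $\epsilon/\log n$. Selection consistency remains attainable. No procedure is $\sqrt n$-consistent for $\beta_S$ at all models with this $S$ and $V$.

\subsection{A design in which the oracle is beaten}

Let $k=2$ and $\beta=(1,0)^\top$. Let the covariates be centred Gaussian and independent over time, with unit variances and correlation $1/2$. Then $V$ has rank one and $V_0=0$. The estimator \eqref{est} is $\sqrt n$-consistent without knowing $S$. An oracle that fits only the first covariate has local minimax rate $\epsilon/\log n$.

\subsection{The restriction on $\epsilon$ for general covariates}

The bound $\epsilon_0$ in Theorem~\ref{th1} must depend on $M$. Independently for each subject and period, draw independent variables $Z\sim N(0,1)$, $N_1$ and $N_2$. Each $N_j$ equals $\pm\epsilon^{-1/2}$ with probability $\epsilon/2$ each, and is zero otherwise. Let $w=(Z+N_1,Z+N_2)$ and $y=Z+z^\top\alpha+u$. These data arise from $x=(Z,Z+N_2)$ with $\beta=(1,0)^\top$. They also arise from $x=(Z+N_1,Z)$ with $\beta=(0,1)^\top$. Both models lie in $\mathcal D(M,\epsilon)$ once $M\ge24+2/\epsilon$, so $\beta$ is then not identified.

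\section{Conclusion}\label{sec7}

Under independent additive cellwise outliers and conditions R1)--R2), a small fixed level of contamination still permits consistent estimation, at the exact rate $\epsilon/\log n$. Under R1), R3) and R4), the selection part of the oracle theorem of \cite{GM} can be recovered by another estimator. The root-$n$ part can be recovered exactly when $V$ has full row rank.

Our upper bounds use independence between the cells, and we do not claim them for rowwise contamination. The lower bounds pass to every larger class of models. Theorems~\ref{th2}(b) and~\ref{th3}(b) use the freedom to choose a different outlier law for each covariate. Growing dimensions, the variance components, and a practical estimator for general covariates are left open.

\begin{thebibliography}{99}\small
\bibitem{GM} U. Goswami, S. Mondal, Adaptive LASSO penalized minimum density power divergence estimation through least squares approximation: application to bone mineral density data from the SWAN study, arXiv:2609.34266 (2026).
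\bibitem{BHHJ} A. Basu, I. R. Harris, N. L. Hjort, M. C. Jones, Robust and efficient estimation by minimising a density power divergence, Biometrika 85 (1998).
\bibitem{WL} H. Wang, C. Leng, Unified LASSO estimation by least squares approximation, J. Amer. Statist. Assoc. 102 (2007).
\bibitem{Zou} H. Zou, The adaptive lasso and its oracle properties, J. Amer. Statist. Assoc. 101 (2006).
\bibitem{FL} J. Fan, R. Li, Variable selection via nonconcave penalized likelihood and its oracle properties, J. Amer. Statist. Assoc. 96 (2001).
\bibitem{Gao} C. Gao, Robust regression via multivariate regression depth, Bernoulli 26 (2020).
\bibitem{DGKPX} I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia, D. Xie, Robust regression with adaptive contamination in response: optimal rates and computational barriers, arXiv:2604.04228 (2026).
\bibitem{Rei} O. Reiers{\o}l, Identifiability of a linear relation between variables which are subject to error, Econometrica 18 (1950).
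\bibitem{KL} S. Klepper, E. E. Leamer, Consistent sets of estimates for regressions with errors in all variables, Econometrica 52 (1984).
\bibitem{BR} P. J. Bickel, Y. Ritov, Efficient estimation in the errors in variables model, Ann. Statist. 15 (1987).
\bibitem{NBP} L. Nghiem, M. Byrd, C. Potgieter, Estimation in linear errors-in-variables models with unknown error distribution, arXiv:1812.00492 (2018).
\bibitem{Wald} A. Wald, The fitting of straight lines if both variables are subject to error, Ann. Math. Statist. 11 (1940).
\bibitem{GH} Z. Griliches, J. A. Hausman, Errors in variables in panel data, J. Econometrics 31 (1986).
\bibitem{AH} Y. An, Y. Hu, Well-posedness of measurement error models for self-reported data, J. Econometrics 168 (2012).
\bibitem{CCNT} L. Comminges, O. Collier, M. Ndaoud, A. B. Tsybakov, Adaptive robust estimation in sparse vector model, Ann. Statist. 49 (2021).
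\bibitem{KG} S. Kotekal, C. Gao, Optimal estimation of the null distribution in large-scale inference, arXiv:2401.06350 (2024).
\bibitem{CJ} T. T. Cai, J. Jin, Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing, Ann. Statist. 38 (2010).
\bibitem{JR} J. Jacod, M. Reiss, A remark on the rates of convergence for integrated volatility estimation in the presence of jumps, Ann. Statist. 42 (2014).
\bibitem{KLR} A. M. Kagan, Yu. V. Linnik, C. R. Rao, Characterization Problems in Mathematical Statistics, Wiley, 1973.
\bibitem{AVYZ} F. Alqallaf, S. Van Aelst, V. J. Yohai, R. H. Zamar, Propagation of outliers in multivariate data, Ann. Statist. 37 (2009).
\end{thebibliography}

\section*{Appendix A: Proof of Proposition~\ref{prop}}

We have $y_i-d_i=b_0\mathbf 1+w_ib$, and $Ey_i$ is a multiple of $\mathbf 1$. Hence \eqref{dpd} implies
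\[
\frac1n\sum_i\omega_i(y_i-Ey_i-d_i)^\top\Omega_i^{-1}d_i=0 .
\]
The summand is continuous in the trial values. On $K\times\{\|b-\beta\|\le1\}$ it is bounded by a constant times $1+\|y_i\|$, because $\Omega_i\succeq\sigma'^2I$. The average therefore converges uniformly in probability to its expectation, which is continuous. By compactness, it suffices to show that the expectation is negative when $b=\beta$.

Let $b=\beta$. Put $\varepsilon_i=z_i\alpha_i+u_i$ and $a_i=(b_0-\beta_0)\mathbf 1+(w_i-x_i)\beta$. Then $d_i=\varepsilon_i-a_i$ and
\[
y_i-Ey_i-d_i=(x_i-Ex_i)\beta+a_i .
\]
The first term on the right is centred and independent of $(z_i,d_i)$, so it contributes zero. Given $(z_i,a_i)$, the vector $\varepsilon_i$ is centred Gaussian, with covariance $\Omega_i^\circ$, say. Thus $E(\omega_i\mid z_i,a_i)$, as a function of $a_i$, is proportional to $\exp\{-\gamma a_i^\top(\Omega_i+\gamma\Omega_i^\circ)^{-1}a_i/2\}$. Differentiating in $a_i$ gives
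\[
E(\omega_i\Omega_i^{-1}d_i\mid z_i,a_i)=-E(\omega_i\mid z_i,a_i)\,(\Omega_i+\gamma\Omega_i^\circ)^{-1}a_i .
\]
The expectation in question is $-E\{\omega_ia_i^\top(\Omega_i+\gamma\Omega_i^\circ)^{-1}a_i\}$. It is negative, since $a_i$ is not almost surely constant. \qed

\section*{Appendix B: Proof of Lemma~\ref{lem1}}

Let $(\phi,p_j)$ and $(\psi,p_j')$ be the factors of $\Lambda$ and $\Lambda'$ in \eqref{cand}. Put
\[
f=\log|\phi|,\quad g=\log|\psi|,\quad A=g-f,\quad a_j=\log(p_j/p'_j),\quad L=\log(1/\eta).
\]
The functions $f,g,A$ are even, and $|a_j|\le4\epsilon$ for $j\ge1$. The $a_j$ need not be differentiable. Let $\delta=b-\beta$. We may assume $\|\delta\|\ge\eta^{1/24}$, since otherwise the claim holds for small $\eta$. Put $v=\delta/\|\delta\|$. For a vector $a$ write $\partial_a=a^\top\nabla$, and let $A_{jj}=\partial_j^2A$.

\medskip\noindent\emph{Step 1: mixed derivatives are small.}
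Call $s$ \emph{good} if $\|s\|^2\le L$ and $|\phi(s)|\ge\eta^{0.01}$. By R2), $\phi$ and $\psi$ have bounded continuous derivatives up to order four. Let $s$ be good, and let $(s',s_0)$ be within distance $3\eta^{1/4}$ of $(s,0)$. Then $|\phi(s'+s_0\beta)|\ge\eta^{0.01}/2$. The hypothesis gives $|\psi(s'+s_0b)|\ge c\eta^{0.01}$ and
\begin{equation}\label{add}
F(s',s_0):=g(s'+s_0b)-f(s'+s_0\beta)=a_0(s_0)+\sum_{j=1}^ka_j(s_j')+O(\eta^{0.99}).
\end{equation}
At these arguments, the derivatives of $f$, $g$ and $F$ of order $d\in\{1,2,3,4\}$ are $O(\eta^{-0.01d})$.

Consider a partial derivative of $F$ of order two or three that involves at least two distinct variables among $s_0,\dots,s_k$. The corresponding forward difference, with step $\eta^{1/4}$, annihilates the sum of the $a_j$ in \eqref{add}. The difference quotient is thus $O(\eta^{0.99-0.75})$. It differs from the derivative by $O(\eta^{0.25-0.04})$. Hence
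\begin{equation}\label{mixed}
\text{every such derivative of $F$ is $O(\eta^{0.2})$ at $(s,0)$, for good $s$.}
\end{equation}
This includes the mixed derivatives of $A=F(\cdot,0)$.

\medskip\noindent\emph{Step 2: two differential identities.}
Let $H=\partial_{s_0}F(\cdot,0)=\partial_bg-\partial_\beta f$. Direct calculation gives
\[
H=\partial_\delta f+\partial_bA,\qquad
(\partial_b+\partial_\beta)H=\partial_{s_0}^2F(\cdot,0)+\partial_\beta\partial_bA .
\]
Apply $\partial_j$ to both identities and use \eqref{mixed}. At good points,
\begin{equation}\label{two}
\partial_j\partial_\delta f+b_jA_{jj}=O(\eta^{0.2}),\qquad \beta_jb_j\,\partial_j^3A=O(\eta^{0.2}).
\end{equation}
Let $J=\{j:|\beta_j|<|b_j|\}$. Put $\kappa_j=\beta_j$ for $j\in J$ and $\kappa_j=b_j$ otherwise. The first relation in \eqref{two} becomes
\begin{equation}\label{U}
U_j:=\partial_j\partial_\delta f+1_{\{j\in J\}}\delta_jA_{jj}=-\kappa_jA_{jj}+O(\eta^{0.2}).
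\end{equation}
Since $\kappa_j^2\le|\beta_jb_j|$, the second relation gives
\[
|\kappa_j\partial_j^3A|^2\le|\beta_jb_j\partial_j^3A|\,|\partial_j^3A|=O(\eta^{0.17}).
\]
With \eqref{mixed}, this shows that $\nabla(\kappa_jA_{jj})=O(\eta^{0.085})$ at good points.

Call $\tau\ge0$ \emph{admissible} if $\ell v$ is good for all $|\ell|\le\tau$. Such a $\tau$ is at most $\sqrt L$. For $|\ell|\le\tau$ we therefore have
\begin{equation}\label{const}
\kappa_jA_{jj}(\ell v)=\kappa_jA_{jj}(0)+O(\eta^{1/12}),\qquad U_j(\ell v)=U_j(0)+O(\eta^{1/12}).
\end{equation}

\medskip\noindent\emph{Step 3: use of the atom at zero.}
We claim that, for admissible $\tau>0$,
\begin{equation}\label{q}
q_j(\tau):=v_j^2\int_0^\tau(\tau-\ell)A_{jj}(\ell v)\,d\ell=O(\epsilon).
\end{equation}
Let $N=\lceil\tau\eta^{-1/4}\rceil$, $h=\tau/N$ and $c_l=a_j(lhv_j)$. For integers $|l|<N$, take the central second difference of $A$ at $lhv$ with increment $hv_je_j$. Evaluating it by Taylor's formula and by \eqref{add} gives
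\[
h^2v_j^2A_{jj}(lhv)=c_{l+1}-2c_l+c_{l-1}+O(h^3\eta^{-0.03}+\eta^{0.99}).
\]
Multiply by $N-|l|$ and sum over $|l|<N$. The second differences sum to $c_N+c_{-N}-2c_0$, which is at most $16\epsilon$ in absolute value. The errors sum to $O(Lh\eta^{-0.03}+N^2\eta^{0.99})=O(\eta^{0.2})$.

The left side becomes a Riemann sum for $v_j^2\int_{-\tau}^\tau(\tau-|\ell|)A_{jj}(\ell v)\,d\ell=2q_j(\tau)$. The integrand has Lipschitz constant $O(\sqrt L\,\eta^{-0.03})$, so the Riemann error is also $O(\eta^{0.2})$. This proves \eqref{q} for small $\eta$.

\medskip\noindent\emph{Step 4: a long segment is admissible.}
Let
\[
B=-\nabla^2f(0)-\diag\big(1_{\{j\in J\}}A_{jj}(0)\big).
\]
Then $\|B\|\le C$ and $U(0)=-\|\delta\|Bv$. By \eqref{U}, \eqref{const} and $\|\delta\|\ge\eta^{1/24}$, along an admissible segment we have
\[
\frac{d^2}{d\ell^2}f(\ell v)+\sum_{j\in J}v_j^2A_{jj}(\ell v)=\frac{v^\top U(\ell v)}{\|\delta\|}=-v^\top Bv+O(\eta^{1/24}).
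\]
Integrate twice, using $f(0)=0$, $\nabla f(0)=0$ and \eqref{q}. For a constant $C_1\ge1$ and every admissible $\tau$,
\[
f(\tau v)\ge-C_1(1+\tau^2).
\]
Put $T^2=L/(200C_1)$. The good set is closed and symmetric, so there is a largest admissible $\tau\le T$. It satisfies $|\phi(\tau v)|\ge e^{-C_1}\eta^{0.005}>\eta^{0.01}$. By continuity, $\tau<T$ is impossible. Hence $T$ is admissible.

\medskip\noindent\emph{Step 5: conclusion.}
By \eqref{const},
\[
\kappa_jq_j(T)=\tfrac12T^2v_j^2\kappa_jA_{jj}(0)+O(T^2\eta^{1/12}).
\]
Combining this with \eqref{q} and \eqref{U}, we obtain, for every $j$ and small $\eta$,
\begin{equation}\label{fin}
\|\delta\|\,v_j^2\,|(Bv)_j|=v_j^2|U_j(0)|\le C\epsilon/L .
\end{equation}

It remains to find $j$ with $v_j^2|(Bv)_j|\ge c$. If $\epsilon_0$ is small, then $|\phi|,|\psi|\ge1/2$ on $\{\|s\|\le\epsilon^{1/4}\}$, and $A$ has bounded fourth derivatives there. The central second difference of $A$ at $0$ with increment $\epsilon^{1/4}e_j$ equals $\epsilon^{1/2}A_{jj}(0)+O(\epsilon)$. By \eqref{add} it is $O(\epsilon)$. Hence $A_{jj}(0)=O(\epsilon^{1/2})$.

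The matrix $-\nabla^2f(0)$ is the covariance matrix of the law with characteristic function $\phi$. By R2), $B\succeq I/(2M)$ if $\epsilon_0$ is small. Some $j$ then has $v_j(Bv)_j\ge1/(2Mk)$. Since $|(Bv)_j|\le C$, this $j$ also has $|v_j|\ge c$. Inserting it in \eqref{fin} proves the lemma. \qed

\section*{Appendix C: Proof of Lemma~\ref{lem2}}

The vector $G_i$ of Section~\ref{sec4} is an affine image of $(x_i,u_i)$, and the linear part of this map has a bounded inverse. Hence $\Gamma\succeq3\sigma_*^2I$ for some $\sigma_*>0$ depending only on $(M,k,m)$. For large $n$ we have $\|D\|\le\sigma_*^2$, and Model 1 is well defined.

\medskip\noindent\emph{Step 1: one cell.}
Fix a real, even Schwartz function $K$ whose Fourier transform $\int e^{\ii sx}K(x)\,dx$ equals $-s^2/2$ on $[-1,1]$. Let $T^2=6\sigma_*^{-2}\log n$, $d=D_{jj}$ and $\nu(x)=d\,T^3K(Tx)$. Then $\int\nu=0$, and the Fourier transform of $\nu$ equals $-ds^2/2$ on $[-T,T]$.

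Let $N_j^1$ and $N_j^0$ be the compound Poisson laws whose L\'evy densities are the positive and negative parts of $\nu$. If $c_0$ is small, then $\int|\nu|=|d|T^2\|K\|_1\le\epsilon'$. Both laws then have mass at least $1-\epsilon'$ at zero. Since $(1-\epsilon+\epsilon')(1-\epsilon')\ge1-\epsilon$, both models satisfy \eqref{atom}. The two laws are symmetric, with variances at most $\int x^2|\nu|\le C$. The characteristic function of $N_j^1$ equals that of $N_j^0$ times $e^{-ds^2/2}$ on $[-T,T]$.

Let $f_0$ and $f_1$ be the densities of $N(0,2\sigma_*^2)*N_j^0$ and $N(0,2\sigma_*^2-d)*N_j^1$. Their Fourier transforms agree on $[-T,T]$ and are bounded in modulus by $e^{-\sigma_*^2s^2/2}$. Plancherel's theorem gives $\|f_0-f_1\|_2\le Cn^{-3}$. Apply the Cauchy--Schwarz inequality on $[-n,n]$ and Chebyshev's inequality outside it. We obtain
\begin{equation}\label{cell}
\|f_0-f_1\|_1\le Cn^{-2}.
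\end{equation}

\medskip\noindent\emph{Step 2: the sample.}
Let $G_i'$ be Gaussian with the mean that $G_i$ has under Model 0. Let its covariance be $\Gamma$, except that the variance of each covariate cell $(t,j)$ is reduced by $D_{jj}$. Compare $G_i'$ with $G_i$ under Model 1. The covariate blocks agree. The variances of the response cells agree, by the choice of $\sigma_u^2$. The remaining differences are
\begin{itemize}
\item $(\mu_t-\mu_1)^\top h$ in the mean of $G_{it0}$;
\item $\Sigma h-D(\beta+h)$ in $\Cov(x_{it},G_{it0})$;
\item $\Sigma_{t't}h$ in $\Cov(x_{it'},G_{it0})$, for $t'\ne t$;
\item $(\beta+h)^\top\Sigma_{t't}h+\beta^\top\Sigma_{tt'}h$ in $\Cov(G_{it'0},G_{it0})$, for $t'\ne t$.
\end{itemize}
By \eqref{small}, all are $O(c_0/\sqrt n)$. Since $\Cov(G_i')\succeq2\sigma_*^2I$, the Kullback--Leibler divergence between the two Gaussian samples of size $n$ is $O(c_0^2)$. By Pinsker's inequality, their total variation distance is at most $1/8$ for small $c_0$.

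Next compare $G_i'$ with $G_i$ under Model 0. Each is the sum of a Gaussian vector with covariance $\Gamma-2\sigma_*^2I$, the same in both cases, and independent Gaussian noise in each cell. The noise variances differ only in the covariate cells, where they are $2\sigma_*^2-D_{jj}$ and $2\sigma_*^2$. Add independent shifts with laws $N_j^1$ and $N_j^0$, respectively, to these cells. By \eqref{cell}, the resulting samples are within $Cnmk\,n^{-2}\le1/8$ in total variation.

The observed data are obtained by appending the $z_i$ and adding the random effects and the shifts with laws $P_j$. These are independent of the variables above and have the same law in both models. They cannot increase total variation, so the triangle inequality finishes the proof. \qed

\medskip
We shall use the standard two-point consequence. If $E_0,E_1$ are disjoint events and $P^0,P^1$ are the laws of the sample under the two models, then
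\begin{equation}\label{lecam}
\min\{P^0(E_0),P^1(E_1)\}\le5/8<2/3 .
\end{equation}

\section*{Appendix D: Proof of Theorem~\ref{th1}}

\noindent\emph{Part a).} Each summand of $\hat\Phi$ has modulus at most $1$, and its partial derivatives have modulus at most $n$. Apply Hoeffding's inequality on a grid of mesh $n^{-2}$ in $\mathcal K_n$, which has polynomially many points. Uniformly over the class, with probability tending to one,
\[
\sup_{\mathcal K_n}|\hat\Phi-E\hat\Phi|\le n^{-1/3}/4 .
\]
Replace the damping factor in $E\hat\Phi$ by $\exp(-\sum_{j=0}^k|\xi_{i1j}|/n)$. This changes $E\hat\Phi$ by at most $E(\|x_{i1}\|_1+|y_{i1}-\xi_{i10}|)/n\le C/n$. By independence, the modulus $\Lambda$ of the new expectation has the form \eqref{cand}. Here $b=\beta$, $\psi$ is the characteristic function of $x_{i1}$, and
\begin{align*}
p_j(s)&=\big|Ee^{\ii s\xi_{i1j}-|\xi_{i1j}|/n}\big|\qquad(j\ge1),\\
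p_0(s)&=\big|Ee^{\ii s\xi_{i10}-|\xi_{i10}|/n}\big|\;Ee^{-s^2(\sigma_u^2+z_{i1}^\top\Sigma_\alpha z_{i1})/2}.
\end{align*}
By \eqref{atom}, R1) and Jensen's inequality, $(\beta,\Lambda)\in\mathcal C$. On the event above, this pair satisfies \eqref{fit} with half the tolerance. Some member of the dense sequence therefore satisfies \eqref{fit}. The function in the selected pair is within $\eta=2n^{-1/3}$ of $\Lambda$ on $\mathcal K_n$. Lemma~\ref{lem1} gives $\|\beta^\dagger-\beta\|\le C\rho_n$, and the statement on thresholding follows.

\medskip\noindent\emph{Part b).} Start from the uncontaminated model with $\beta_0=0$, $\beta=e_1$ and $\sigma_u^2=1$, and any random effects allowed by R1). Let the covariates be centred Gaussian and independent over time, with $\Sigma=I+(e_1e_2^\top+e_2e_1^\top)/2$. Then $E\|x_{i1}\|^4=(k+1)^2$. Put
\[
d=c_0\rho_n/2,\qquad D=dI,\qquad h=d(\Sigma-dI)^{-1}e_1 .
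\]
All quantities in \eqref{small} vanish. For large $n$ we have $\|h\|\le2d$, $|h_2|\ge2d/3$, and $h_j=0$ for $j>2$. Lemma~\ref{lem2}, with $\epsilon'=\epsilon$, gives two models in $\mathcal D(M,\epsilon)$. Their supports are $\{1\}$ and $\{1,2\}$, and their slopes are at least $2d/3$ apart. Both claims follow from \eqref{lecam}. The laws $N_j^0,N_j^1$ do not depend on $j$, because $D=dI$. \qed

\section*{Appendix E: Proof of Theorem~\ref{th2}}

\noindent\emph{Part a).} All bounds below are uniform over $\mathcal G(M,\epsilon)$. Write $w_{ip}=G_{ip}+\zeta_{ip}$. The vector $\zeta_i$ is independent of $G_i$. Its entries in two distinct cells are independent unless both are response cells. The characteristic function of $\zeta_{itj}$ is that of $P_j$, multiplied when $j=0$ by the positive factor
\[
Ee^{-s^2z_{it}^\top\Sigma_\alpha z_{it}/2}\ge e^{-Ms^2/2}.
\]

Replace the empirical averages in $\hat\Gamma_{pq}$ by their expectations, where $p\ne q$ are not both response cells. The factors due to $\zeta_i$ cancel, and the result is exactly $\Gamma_{pq}$. In $\hat\Delta_{tj}$, the factor due to $P_j$ cancels, and the ratio is a positive multiple of $e^{\ii\Delta_{tj}/M^2}$. Since $|\Delta_{tj}|/M^2\le2<\pi$, the result is exactly $\Delta_{tj}$. All these expectations have modulus at least $c$, and each empirical average has variance at most $1/n$. These estimators therefore have errors $O_p(n^{-1/2})$.

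For a covariate cell $p$ we have $|E\hat\varphi_p(T)|\ge e^{-MT^2/2}/3=n^{-1/4}/3$. Hence
\[
|\hat\Gamma_{pp}-\Gamma_{pp}|\le8\epsilon/T^2+O_p(n^{-1/4})=O_p(\rho_n).
\]
It follows that $\|\bar\beta-\beta\|=O_p(\rho_n)$. By R4), $P(\hat S=S)\to1$.

On the event $\{\hat S=S\}$, both $\|\hat V-V\|$ and $\|\hat V^\top\beta_S-\hat g\|$ are $O_p(n^{-1/2})$. The objective in \eqref{est} is therefore $O_p(1)$ at $\beta_S$, and hence also at $\hat\beta_S$. By the triangle inequality, $\delta=\hat\beta_S-\beta_S$ satisfies $\|\delta\|=O_p(\rho_n)$ and $\|\hat V^\top\delta\|=O_p(n^{-1/2})$. Thus $\|V^\top\delta\|=O_p(n^{-1/2})$, and $\delta^\top\In\delta=O_p(1)$. The supremum in the theorem equals $(\delta^\top\In\delta)^{1/2}$.

\medskip\noindent\emph{Part b).} Remove the contamination from the given model. For a small constant $c_1$, let $h$ vanish outside $S$, with
\[
h_S=c_1\,\In^{-1}a\big/(a^\top\In^{-1}a)^{1/2}.
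\]
Then $h_S^\top\In h_S=c_1^2$. Hence $\|h\|\le c_1\rho_n$ and $\|V^\top h_S\|\le c_1/\sqrt n$. Define
\begin{equation}\label{D}
D_{jj}=\frac{(\Sigma h)_j}{\beta_j+h_j}\quad(j\in S),\qquad D_{jj}=0\quad(j\notin S).
\end{equation}
By R4), $\|D\|\le C\|h\|$ for large $n$. The coordinates of $\Sigma h-D(\beta+h)$ in $S$ vanish. Every other coordinate that appears in \eqref{small} is a coordinate of $V^\top h_S$. So Lemma~\ref{lem2} applies with $\epsilon'=\epsilon$ if $c_1$ is small.

For large $n$, the two resulting models lie in $\mathcal G(2M,\epsilon)$ and have the given $S$ and $V$. Their values of $a^\top\beta_S$ differ by $c_1(a^\top\In^{-1}a)^{1/2}$. Inequality \eqref{lecam} gives the claim with $c=c_1/2$. \qed

\section*{Appendix F: Proof of Theorem~\ref{th3} and Corollary~\ref{cor}}

\noindent\emph{Part a).} Selection consistency was shown in Appendix E. On $\{\hat S=S\}$, the normal equations of \eqref{est} read
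\[
\Big(\hat V\hat V^\top+\frac{I_r}{n\rho_n^2}\Big)\sqrt n(\hat\beta_S-\beta_S)
=\hat V\sqrt n(\hat g-\hat V^\top\beta_S)+\frac{\bar\beta_S-\beta_S}{\sqrt n\,\rho_n^2}.
\]
The matrix on the left converges in probability to the invertible matrix $VV^\top$. The last term is $O_p(n^{-1/2}\rho_n^{-1})=o_p(1)$. The vector $\hat g-\hat V^\top\beta_S$ is a function of finitely many averages of bounded i.i.d.\ variables. By Appendix E, this function is smooth near their expectations and vanishes there. The central limit theorem, the delta method and Slutsky's theorem give the result.

\medskip\noindent\emph{Part b).} Let $\mathcal X$ be the following set of models. The parameters $(\beta_0,\beta_S,\diag\Sigma,\sigma_u^2)$ range over a closed Euclidean ball around their given values. The laws $P_0,\dots,P_k$ range over all laws satisfying \eqref{atom}. Everything else is fixed. Take the ball so small that $\mathcal X\subset\mathcal G(2M,\epsilon)$. All members have the same $S$ and $V$. With total variation as the metric on the $P_j$, the space $\mathcal X$ is complete. For each $n$, the law of the sample is continuous on $\mathcal X$ in total variation.

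Suppose that the error is $O_p(\pi_n)$ at every point of $\mathcal X$. Put $\pi_n'=(\pi_n/\log n)^{1/2}$, so that $\pi_n=o(\pi_n')$ and $\pi_n'=o(1/\log n)$. Then $\mathcal X$ is the union over $N$ of the sets
\[
F_N=\big\{\text{models in $\mathcal X$ with }P(|\hat L_n-a^\top\beta_S|\le\pi_n')\ge3/4\text{ for all }n\ge N\big\}.
\]
Each of these probabilities is upper semicontinuous on $\mathcal X$, so $F_N$ is closed. By Baire's theorem, some $F_N$ contains a nonempty open set. Choose a model in this open set whose Euclidean part is interior to the ball. By mixing each $P_j$ with a small point mass at zero, we may also assume $P_j(\{0\})>1-\epsilon$ for all $j$.

Choose a unit vector $h^\circ$ with $V^\top h^\circ=0$ and $a^\top h^\circ\ne0$. Apply Lemma~\ref{lem2} at the chosen model, with $2M$ in place of $M$ and a small fixed $\epsilon'$. Take $h$ supported on $S$, with $h_S=c_1\epsilon'h^\circ/\log n$, and take $D$ as in \eqref{D}. All quantities in \eqref{small} vanish.

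Convolution with $N_j^0$ or $N_j^1$ moves $P_j$ by at most $\epsilon'$ in total variation, and the Euclidean parameters move by $o(1)$. For small $\epsilon'$ and large $n$, both resulting models therefore lie in $F_N$. Their values of $a^\top\beta_S$ differ by more than $2\pi_n'$. This contradicts \eqref{lecam}.

\medskip\noindent\emph{Corollary~\ref{cor}.} The data $(y_{it},w_{itS},z_{it})$ follow model \eqref{model} with $r$ covariates, all of them relevant. This reduced model satisfies R1), R3) and R4), and its matrix \eqref{V} is $V_0$. Apply the proofs of Theorems~\ref{th2}(b) and~\ref{th3}(b) to it. They alter the covariate law only through the variances of the relevant covariates, by amounts that can be made arbitrarily small. The irrelevant covariates can therefore be reattached with their original means and covariances. This gives models in $\mathcal G(2M,\epsilon)$ with the original $S$ and $V$, and it leaves the law of the reduced data unchanged. \qed

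\end{document}
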